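# Convergence of Prediction Sequences without Reflexivity

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

This paper concerns the stability of best approximation in the Lebesgue–Bochner space $L^1_X$, when both the approximated function and the available σ-field are perturbed. The scalar problem goes back to Shintani and Ando [18], and Herrndorf [8] obtained convergence theorems in Orlicz spaces with reflexive range. Papageorgiou and Kandilakis [15, Theorem 4.1] proved the following. Let $X$ be separable and reflexive, let $\Sigma_n\to\Sigma_\infty$ and $f_n\to f$, and let $g_n$ be a best $\Sigma_n$-measurable approximation to $f_n$. Then

- **(C1)** $\{g_n\}$ is relatively weakly compact;
- **(C2)** its weak subsequential limits are best $\Sigma_\infty$-measurable approximations to $f$;
- **(C3)** the optimal errors converge to the optimal error for $f$ and $\Sigma_\infty$.

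Later Rao [16] proved existence of best approximations for dual spaces with the Radon–Nikodym property, and treated increasing σ-fields when $L^1_X$ is L-embedded. For the trivial σ-field the problem is that of geometric medians, whose stability was studied by Kemperman [13], Romon [17] and Jaffe [9]. These works give sufficient conditions on $X$. Here we find the necessary and sufficient condition for the theorem of [15], and we examine what remains true without it.

Section 2 reduces the problem to medians of conditional laws. In Section 3 we show that (C2) and (C3) hold in every Banach space. Conclusion (C1) holds for all data if and only if no point of $X^{**}\setminus X$ is a median of a measure on $X$. In that case (C1) also holds for asymptotically best approximations, and with no convergence assumption on the σ-fields.

In Section 4 we take an arbitrary Banach space and assume that $\Sigma$ has sets of arbitrarily small positive conditional probability given $\Sigma_\infty$. We prove that the approximations then converge *in norm* for all $f$ outside a meagre set.

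Section 5 studies the condition of Section 3. It holds in L-embedded spaces and in some spaces that are not even norm-one complemented in their biduals. It fails for every equivalent norm on a space containing $c_0$. We also determine the Banach lattices that satisfy it.

We now fix the notation. Throughout, $X\neq\{0\}$ is a real Banach space, not necessarily separable, $(\Omega,\Sigma,\mu)$ is a complete probability space, and sub-σ-fields contain the null sets. For a sub-σ-field $\mathcal G$, $f\in L^1_X$ and $\varepsilon\ge0$, put
$$d_{\mathcal G}(f)=\inf_{g\in L^1_X(\mathcal G)}\|f-g\|_1,\qquad P^\varepsilon_{\mathcal G}(f)=\{g\in L^1_X(\mathcal G):\|f-g\|_1\le d_{\mathcal G}(f)+\varepsilon\},$$
and $P_{\mathcal G}=P^0_{\mathcal G}$. We write $\Sigma_n\to\Sigma_\infty$ if $E^{\Sigma_n}\chi_B\to E^{\Sigma_\infty}\chi_B$ in $L^1$ for all $B\in\Sigma$. By density of simple functions, the same convergence then holds for Bochner integrable functions with values in any Banach space. So this is the convergence used in [15].

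A *prediction sequence for $(f,\Sigma_\infty)$* is any sequence $g_n\in P^{\varepsilon_n}_{\Sigma_n}(f_n)$, where $\Sigma_n\to\Sigma_\infty$, $\|f_n-f\|_1\to0$ and $\varepsilon_n\to0$. It is *exact* if all $\varepsilon_n=0$.

Let $\mathcal P$ be the set of Radon probability measures on $X$ with finite first moment. We regard it as a subset of $\mathrm{Lip}_0(X)^*$, the dual of the space of Lipschitz functions vanishing at $0$. The induced metric is the Kantorovich metric $W$. The set $\mathcal P$ is closed and convex, the finitely supported measures are dense in it, and it is separable if $X$ is [20, Remark 6.5 and Theorem 6.18]. (The nonseparable case follows because countably many Radon measures live on one separable subspace.) For $\lambda\in\mathcal P$ and $z\in X^{**}$ let
$$\phi_\lambda(z)=\int_X\|z-y\|\,d\lambda(y),\qquad m(\lambda)=\inf_{x\in X}\phi_\lambda(x).$$
Then
$$|\phi_\lambda(z)-\phi_{\lambda'}(z)|\le W(\lambda,\lambda'),\qquad |m(\lambda)-m(\lambda')|\le W(\lambda,\lambda'),\tag{1.1}$$
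$$\|z\|\le\phi_\lambda(0)+\phi_\lambda(z)\le 2\phi_\lambda(0)+\phi_\lambda(z)-m(\lambda).\tag{1.2}$$
A *median* of $\lambda$ is a point where $\phi_\lambda=m(\lambda)$. A sequence in $X$ is *minimizing* if $\phi_\lambda(x_n)\to m(\lambda)$. We call $\lambda$ *weakly well posed* if all its minimizing sequences are relatively weakly compact, and *well posed* if they all converge in norm.

Two known results will be used repeatedly.

**(DRS)** [4, Corollary 2.6] If $\{h_n\}\subseteq L^1_X$ is bounded and uniformly integrable, and $\{h_n(\omega)\}$ is relatively weakly compact for a.e. $\omega$, then $\{h_n\}$ is relatively weakly compact.

**(E)** [5] Let $\psi$ be continuous and bounded below on a complete metric space, and let $\psi(x)\le\inf\psi+t^2$ with $t>0$. Then some $x'$ with $d(x,x')\le t$ minimizes $\psi+t\,d(\cdot,x')$.

## 2. MEDIANS AND CONDITIONAL LAWS

We first describe weak well-posedness through the bidual. We use the separation condition of James [11]: for some $\theta>0$,
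$$\operatorname{dist}\big(\operatorname{co}\{x_j:j\le k\},\operatorname{co}\{x_j:j>k\}\big)\ge\theta\quad\text{for all }k.\tag{2.1}$$
A sequence satisfying (2.1) has no weakly convergent subsequence. Indeed, by Mazur's theorem the limit would be within $\theta/3$ of both hulls for large $k$.

**LEMMA 2.1.** *Let $\lambda\in\mathcal P$. On $X^{**}$ the function $\phi_\lambda$ is weak\* lower semicontinuous and at least $m(\lambda)$. The following are equivalent:*

1. *$\lambda$ is not weakly well posed;*
2. *$\lambda$ has a median in $X^{**}\setminus X$;*
3. *there are $\theta\in(0,1]$ and $x_n\in X$ satisfying (2.1) and $\phi_\lambda(x_n)\le m(\lambda)+1/n$.*

*Proof.* Lower semicontinuity is clear for finitely supported measures and extends to $\mathcal P$ by (1.1). Given $z\in X^{**}$, the principle of local reflexivity provides a net $x_\alpha\in X$ with $x_\alpha\to z$ weak\* and $\|x_\alpha-y\|\to\|z-y\|$ for all $y\in X$. Then $\phi_\lambda(x_\alpha)\to\phi_\lambda(z)$, first for finitely supported $\lambda$ and then, by (1.1), for all $\lambda$. Hence $\phi_\lambda(z)\ge m(\lambda)$.

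(1)⇒(2). A minimizing sequence is bounded by (1.2). If it is not relatively weakly compact, it has a weak\* cluster point outside $X$. This point is a median by lower semicontinuity.

(2)⇒(3). Let $z\notin X$ be a median and fix $0<\theta<\min\{1,\operatorname{dist}(z,X)\}$. Suppose that $x_j$ and $u_j$ have been chosen for $j<n$, and let $F=\operatorname{span}\{x_j:j<n\}$. Since $\|z|_{F^\perp}\|=\operatorname{dist}(z,F)>\theta$, there is $u_n\in F^\perp$ with $\|u_n\|\le1$ and $z(u_n)>\theta$. From the net above, choose $x_n$ with $\phi_\lambda(x_n)\le m(\lambda)+1/n$ and $u_k(x_n)>\theta$ for $k\le n$. The functional $u_{k+1}$ gives (2.1).

(3)⇒(1) was observed before the lemma. Q.E.D.

The next lemma supplies measurable approximate medians.

**LEMMA 2.2.** (a) *For each separable $\mathcal S\subseteq\mathcal P$ there is a sequence $\{x_j\}\subseteq X$ with $m(\lambda)=\inf_j\phi_\lambda(x_j)$ for all $\lambda\in\mathcal S$.*

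(b) *If $\lambda:\Omega\to\mathcal P$ and $t:\Omega\to(0,\infty)$ are strongly $\mathcal G$-measurable, there is a countably valued $\mathcal G$-measurable $g:\Omega\to X$ with $\phi_\lambda(g)\le m(\lambda)+t$ a.e.*

*Proof.* For (a), take the union of minimizing sequences for the members of a countable dense subset of $\mathcal S$, and use (1.1). For (b), apply (a) to a separable set containing almost all values of $\lambda$, and let $g(\omega)$ be the first $x_j$ that satisfies the inequality. Q.E.D.

The map $y\mapsto\delta_y$ is an isometry into $\mathrm{Lip}_0(X)^*$. So we can define the conditional law of $f\in L^1_X$ as the Bochner conditional expectation
$$\Lambda_{\mathcal G}f=E^{\mathcal G}\delta_f .$$
For a simple function $f=\sum\chi_{B_i}y_i$, with $\{B_i\}$ a partition, it equals $\sum(E^{\mathcal G}\chi_{B_i})\delta_{y_i}$. By approximation, $\Lambda_{\mathcal G}f\in\mathcal P$ a.e. for every $f$. Since conditional expectations are contractions,
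$$\int_\Omega W(\Lambda_{\mathcal G}f,\Lambda_{\mathcal G}f')\,d\mu\le\|f-f'\|_1.\tag{2.2}$$
The last assertion below extends [15, Lemma 4.1].

**LEMMA 2.3.** *Let $\nu=\Lambda_{\mathcal G}f$. Then $d_{\mathcal G}(f)=\int m(\nu)\,d\mu$. If $g$ is strongly $\mathcal G$-measurable and $e=\phi_\nu(g)-m(\nu)$, then $g\in P^\varepsilon_{\mathcal G}(f)$ if and only if $\int e\,d\mu\le\varepsilon$. Moreover $\|g\|\le2E^{\mathcal G}\|f\|+e$ a.e.*

*Proof.* Fix $x\in X$. Evaluating $\nu$ at the function $\|x-\cdot\|-\|x\|$ gives $\phi_\nu(x)=E^{\mathcal G}\|x-f\|$. The last assertion now follows from (1.2). We also get
$$\|f-g\|_1=\int_\Omega\phi_\nu(g)\,d\mu$$
for simple $\mathcal G$-measurable $g$, and by continuity for all $g\in L^1_X(\mathcal G)$. Lemma 2.2(b) provides functions $g$ with $e$ uniformly small, and these are integrable by the last assertion. This proves the formula for $d_{\mathcal G}(f)$, and with it the description of $P^\varepsilon_{\mathcal G}(f)$. Q.E.D.

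## 3. CONVERGENCE OF PREDICTION SEQUENCES

We begin with a fixed function and a fixed limit σ-field. So let $X$ be any Banach space, let $f\in L^1_X$, and put $\nu=\Lambda_{\Sigma_\infty}f$.

**PROPOSITION 3.1.** (a) *If $\Sigma_n\to\Sigma_\infty$ and $\|f_n-f\|_1\to0$, then $d_{\Sigma_n}(f_n)\to d_{\Sigma_\infty}(f)$. Every weak subsequential limit of a prediction sequence for $(f,\Sigma_\infty)$ lies in $P_{\Sigma_\infty}(f)$.*

(b) *If $\nu(\omega)$ is weakly well posed a.e., all prediction sequences for $(f,\Sigma_\infty)$ are relatively weakly compact.*

(c) *If $\nu(\omega)$ is well posed a.e., then $P_{\Sigma_\infty}(f)$ is a single function, and all prediction sequences for $(f,\Sigma_\infty)$ converge to it in norm.*

*If $X$ is separable, the converses of* (b) *and* (c) *also hold.*

*Proof.* Put $\nu_n=\Lambda_{\Sigma_n}f_n$. By (2.2),
$$\int_\Omega W(\nu_n,\nu)\,d\mu\le\|f_n-f\|_1+\|E^{\Sigma_n}\delta_f-E^{\Sigma_\infty}\delta_f\|_1\to0 .$$
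So the distances converge, by (1.1) and Lemma 2.3.

Let $g_n\in P^{\varepsilon_n}_{\Sigma_n}(f_n)$ be a prediction sequence and put $e_n=\phi_{\nu_n}(g_n)-m(\nu_n)$. By Lemma 2.3, $\|e_n\|_1\to0$ and $\|g_n\|\le2E^{\Sigma_n}\|f_n\|+e_n$. Hence $\{g_n\}$ is bounded and uniformly integrable. Also
$$0\le\phi_\nu(g_n)-m(\nu)\le e_n+2W(\nu_n,\nu)\to0\quad\text{in }L^1.\tag{3.1}$$

To finish (a) we adapt [15, Proposition 4.2]. Suppose that $g_n\to g$ weakly along a subsequence. For $x^*\in X^*$ and $B\in\Sigma$,
$$\int_Bx^*(g_n)\,d\mu=\int_\Omega x^*(g_n)\,E^{\Sigma_n}\chi_B\,d\mu .$$
The functions $E^{\Sigma_n}\chi_B$ are uniformly bounded and converge in measure. By uniform integrability we may pass to the limit, obtaining
$$\int_Bx^*(g)\,d\mu=\int_\Omega x^*(g)\,E^{\Sigma_\infty}\chi_B\,d\mu=\int_Bx^*(E^{\Sigma_\infty}g)\,d\mu .$$
Thus $g\in L^1_X(\Sigma_\infty)$. Weak lower semicontinuity of the norm gives $\|f-g\|_1\le d_{\Sigma_\infty}(f)$.

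By (3.1), every subsequence has a further subsequence along which $\{g_n(\omega)\}$ is minimizing for $\nu(\omega)$, for a.e. $\omega$. So (b) follows from (DRS) and the Eberlein–Šmulian theorem.

In case (c), these subsequences converge a.e. to the unique median $g(\omega)$ of $\nu(\omega)$. By Vitali's theorem they converge in norm, and so the whole sequence does. By (a), $g\in P_{\Sigma_\infty}(f)$. Any element of $P_{\Sigma_\infty}(f)$ forms a constant prediction sequence and therefore equals $g$.

Now let $X$ be separable. The triples $(\lambda,\theta,\{x_n\})$ satisfying condition (3) of Lemma 2.1 form a closed subset of the Polish space $\mathcal P\times(0,1]\times X^{\mathbb N}$. Its projection $\mathcal N\subseteq\mathcal P$ consists of the measures that are not weakly well posed. By the Jankov–von Neumann theorem [12, 18.1 and 21.10], $\mathcal N$ is universally measurable, and $\theta$ and $\{x_n\}$ can be chosen as universally measurable functions of $\lambda\in\mathcal N$.

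Composing with $\nu$, we get $\Sigma_\infty$-measurable functions $\theta$ and $g_n$ on $B=\{\nu\in\mathcal N\}\in\Sigma_\infty$. Off $B$, define $g_n$ by Lemma 2.2(b) with $t=1/n$. Then $g_n\in P^{1/n}_{\Sigma_\infty}(f)$. If $\mu(B)>0$, this sequence satisfies (2.1) in $L^1_X$ with constant $\int_B\theta\,d\mu>0$. This proves the converse of (b).

For the converse of (c), repeat the argument with (2.1) replaced by the condition $\|x_{2k}-x_{2k-1}\|\ge\theta$ for all $k$. The projection is then the set of measures that are not well posed. Q.E.D.

Say that $X$ has the *median property* if no $\lambda\in\mathcal P$ has a median in $X^{**}\setminus X$. By Lemma 2.1, this means that every $\lambda\in\mathcal P$ is weakly well posed. We can now prove the main result.

**THEOREM 3.1.** *For a Banach space $X$ the following are equivalent.*

(i) *$X$ has the median property.*

(ii) *On every probability space, if $\Sigma_n$ are arbitrary sub-σ-fields, $\{f_n\}$ is relatively norm compact and $\varepsilon_n\to0$, then every sequence $g_n\in P^{\varepsilon_n}_{\Sigma_n}(f_n)$ is relatively weakly compact.*

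(iii) *On every probability space, all the sets $P_{\mathcal G}(f)$ are nonempty, and* (C1)–(C3) *hold for all prediction sequences.*

(iv) *On the unit square with Lebesgue measure, every exact prediction sequence with all $\Sigma_n$ and $\Sigma_\infty$ trivial is relatively weakly compact.*

*Proof.* (i)⇒(ii). By the Eberlein–Šmulian theorem we may pass to subsequences, so assume that $f_n\to f$. Replacing $\varepsilon_n$ by $\varepsilon_n+2\|f_n-f\|_1$, we may take $f_n=f$. Put $\nu_n=\Lambda_{\Sigma_n}f$ and $e_n=\phi_{\nu_n}(g_n)-m(\nu_n)$. By Lemma 2.3, $\{g_n\}$ is bounded and uniformly integrable, and we may assume that $e_n\to0$ a.e.

Fix $\eta>0$ and choose simple functions $s_j$ with $\|f-s_j\|_1\le\eta4^{-j}$, $j\ge1$. Let $C_j$ be the compact set of probability measures on the range of $s_j$. The set
$$K=\{\lambda\in\mathcal P:\operatorname{dist}(\lambda,C_j)\le2^{-j}\text{ for all }j\}$$
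is closed and totally bounded, hence compact. Since $\Lambda_{\Sigma_n}s_j\in C_j$ a.e., (2.2) and Markov's inequality give $\mu(\nu_n\notin K)\le\eta$ for all $n$.

Put $h_n=\chi_{\{\nu_n\in K\}}g_n$, and fix $\omega$ with $e_n(\omega)\to0$. Any subsequence has a further subsequence along which either $h_n(\omega)=0$, or $h_n(\omega)=g_n(\omega)$ and $\nu_n(\omega)$ converges to some $\lambda\in K$. In the second case $\{h_n(\omega)\}$ is minimizing for $\lambda$, by (1.1). It follows from (i) that $\{h_n(\omega)\}$ is relatively weakly compact. By (DRS), so is $\{h_n\}$.

By uniform integrability, $\sup_n\|g_n-h_n\|_1\to0$ as $\eta\to0$. Thus $\{g_n\}$ is uniformly approximable by relatively weakly compact sets. By Grothendieck's lemma it is relatively weakly compact.

(ii)⇒(iii). Use Proposition 3.1(a). For nonemptiness, apply it to a sequence $g_n\in P^{1/n}_{\mathcal G}(f)$.

(iii)⇒(iv) is immediate.

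(iv)⇒(i). Let $\{x_n\}$ be minimizing for $\lambda\in\mathcal P$, say $\phi_\lambda(x_n)\le m(\lambda)+t_n^2$ with $0<t_n\to0$. By (E), some $x_n'\in X$ with $\|x_n'-x_n\|\le t_n$ minimizes $\phi_\lambda+t_n\|\cdot-x_n'\|$ on $X$. In other words, $x_n'$ is a median of
$$\lambda_n=\frac{\lambda+t_n\delta_{x_n'}}{1+t_n}.$$
Choose a function $f(u,v)$ on the square that depends only on $u$ and has law $\lambda$. Let $f_n=x_n'$ where $v<t_n/(1+t_n)$, and $f_n=f$ elsewhere. Then $f_n$ has law $\lambda_n$, and $\|f_n-f\|_1\le t_n\phi_\lambda(x_n')\to0$. So the constants $x_n'$ form an exact prediction sequence. By (iv), $\{x_n'\}$ is relatively weakly compact, and hence so is $\{x_n\}$. Q.E.D.

*Remarks.* (1) Reflexive spaces have the median property trivially, so Theorem 3.1 contains [15, Theorem 4.1].

(2) Under the median property, (ii) shows that the union of the sets $P_{\mathcal G}(f)$ over *all* sub-σ-fields $\mathcal G$ is relatively weakly compact.

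## 4. GENERIC CONVERGENCE IN NORM

In this section $X$ is any Banach space and $\Sigma_\infty$ is fixed. We consider two conditions on the σ-fields.

- **(R1)** For each $t>0$ there is $A\in\Sigma$ with $0<E^{\Sigma_\infty}\chi_A\le t$ a.e.
- **(R2)** For each $N$, $\Omega$ has a partition into $N$ sets $A\in\Sigma$ with $E^{\Sigma_\infty}\chi_A=1/N$ a.e.

Clearly (R2) implies (R1). Condition (R2) holds if some uniformly distributed random variable is independent of $\Sigma_\infty$. For trivial $\Sigma_\infty$, (R1) says only that $L^1(\mu)$ is infinite dimensional.

A set $F$ is *porous* if there is $c>0$ such that every ball of radius $\rho\le1$ centred in $F$ contains a ball of radius $c\rho$ disjoint from $F$. A countable union of porous sets is *σ-porous*. Our use of porosity follows De Blasi, Myjak and Papini [2], who treated nearest points in uniformly convex spaces, and Deville and Revalski [3], who treated additive perturbations of a functional. Here the perturbation must come from a change of $f$. For almost sure uniqueness of sample medians on compact manifolds, see Yang [21].

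**THEOREM 4.1.** *Assume* (R1). *For every $f\in L^1_X$ outside a meagre set, $P_{\Sigma_\infty}(f)$ is a single function, and all prediction sequences for $(f,\Sigma_\infty)$ converge to it in norm. Under* (R2) *the exceptional set is σ-porous.*

*Proof.* Write $\Lambda=\Lambda_{\Sigma_\infty}$. For $\lambda\in\mathcal P$ put
$$D(\lambda)=\min\Big\{1,\ \inf_{t>0}\operatorname{diam}\{x\in X:\phi_\lambda(x)\le m(\lambda)+t\}\Big\}.$$
The function $D$ is upper semicontinuous by (1.1), and $D(\lambda)=0$ exactly when $\lambda$ is well posed. Let $\Delta(f)=\int D(\Lambda f)\,d\mu$. By Proposition 3.1(c), every exceptional $f$ lies in one of the sets
$$F_k=\{f:\|f\|_1\le k,\ \Delta(f)>3/k\},\qquad k\ge1 .$$

Fix $k$ and $f\in F_k$, and put $\eta=1/k$. Let $A\in\Sigma$ be such that $a=E^{\Sigma_\infty}\chi_A$ satisfies $0<a\le\frac12$. The function
$$\lambda=(1-a)^{-1}E^{\Sigma_\infty}(\chi_{A^c}\delta_f)$$
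takes values in $\mathcal P$ a.e., as one sees by approximating $f$ by simple functions. Lemma 2.2(b) gives a $\Sigma_\infty$-measurable $g$ with $\phi_\lambda(g)\le m(\lambda)+\eta a$. By (1.2), $\|g\|\le4E^{\Sigma_\infty}\|f\|+1$. Define
$$f'=\chi_{A^c}f+\chi_Ag .$$
Since $\int_A\|g\|\,d\mu=\int a\|g\|\,d\mu$, we have
$$\|f'-f\|_1\le\int_A\|f\|\,d\mu+(4k+1)\|a\|_\infty.\tag{4.1}$$

Now $\Lambda f'=(1-a)\lambda+a\delta_g$. So a.e., for all $x\in X$,
$$\phi_{\Lambda f'}(x)-\phi_{\Lambda f'}(g)=(1-a)\big(\phi_\lambda(x)-\phi_\lambda(g)\big)+a\|x-g\|\ge a(\|x-g\|-\eta).$$
Let $h\in L^1_X$ and $r=W(\Lambda h,\Lambda f')$. By (1.1),
$$\phi_{\Lambda h}(x)-m(\Lambda h)\ge\phi_{\Lambda h}(x)-\phi_{\Lambda h}(g)\ge a(\|x-g\|-\eta)-2r .$$
Hence the set $\{\phi_{\Lambda h}\le m(\Lambda h)+t\}$ lies in the ball with centre $g$ and radius $\eta+(2r+t)/a$. Together with (2.2), this gives
$$\Delta(h)\le2\eta+\int_\Omega\min\{1,4r/a\}\,d\mu,\qquad\int_\Omega r\,d\mu\le\|h-f'\|_1.\tag{4.2}$$

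As $h\to f'$, $r/a\to0$ in measure. So $\Delta\le3\eta$ on a neighbourhood of $f'$, and this neighbourhood misses $F_k$. By (R1) and (4.1), $f'$ can be taken arbitrarily close to $f$. Therefore $F_k$ is nowhere dense.

Assume (R2), and let $0<\rho\le1$. Take $N=\lceil7k/\rho\rceil\le8k/\rho$. One member $A$ of the corresponding partition has $\int_A\|f\|\,d\mu\le k/N$. For this $A$, (4.1) gives $\|f'-f\|_1\le6k/N$. By (4.2), the ball with centre $f'$ and radius $1/(4kN)$ misses $F_k$. It lies in the ball with centre $f$ and radius $\rho$, and its radius is at least $\rho/(32k^2)$. Thus $F_k$ is porous. Q.E.D.

*Remark.* Condition (R1) cannot be omitted. Let $\Omega$ consist of two atoms of equal mass, let $\Sigma_\infty$ be trivial, and let $X=c_0$. If $f$ has the values $b\pm x$ with $x\ne0$, then for large $N$ all the vectors $b+\frac12\|x\|(e_N+\dots+e_{N+n})$ are best approximations. So even (C1) fails on an open dense set.

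## 5. SPACES WITH THE MEDIAN PROPERTY

We start with a simple sufficient condition.

**PROPOSITION 5.1.** *Suppose that there is a linear projection $Q$ of $X^{**}$ onto $X$ with $\|Qz\|<\|z\|$ for all $z\notin X$. Then $X$ has the median property.*

*Proof.* If $z\notin X$, then $\|Qz-y\|<\|z-y\|$ for all $y\in X$. Hence $\phi_\lambda(Qz)<\phi_\lambda(z)$ for all $\lambda\in\mathcal P$. Q.E.D.

This applies to L-embedded spaces, where $\|z\|=\|Qz\|+\|z-Qz\|$. Examples are $L^1$, $H^1$ and the preduals of von Neumann algebras [7, Chapter IV].

In the opposite direction, Veselý [19] showed that medians fail to exist for *some* equivalent norm on each nonreflexive space. The next obstruction applies to *all* equivalent norms.

**THEOREM 5.1.** *A Banach space with the median property contains no isomorphic copy of $c_0$.*

*Proof.* Suppose that it contains one. By the distortion theorem of James [10], there are $e_n\in X$ with
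$$\tfrac9{10}\max|a_n|\le\Big\|\sum a_ne_n\Big\|\le\max|a_n|$$
for all finitely supported scalar sequences. The probability measures on $\{\pm2e_n:n\ge1\}$ form a separable subset of $\mathcal P$. By Lemma 2.2(a), there is a separable closed subspace $Y$ with $\inf_Y\phi_\lambda=m(\lambda)$ for all of them.

Fix a sequence of signs $\sigma$. We claim that there is $x_\sigma\in Y$ with
$$\|x_\sigma-2\sigma_ne_n\|\le\tfrac32\quad\text{for all }n.\tag{5.1}$$
Let $S$ be the set of probability vectors in $\ell^1$, and identify $p\in S$ with $\sum p_n\delta_{2\sigma_ne_n}$. Then $W(p,q)\le2\|p-q\|_1$, so $m$ is continuous on $S$. Testing with the vectors $\sum_{n\le N}\sigma_ne_n$ gives $m(p)\le1$ for finitely supported $p$, and hence for all $p\in S$. By (E) applied to $-m$, there is $p\in S$ with
$$m(q)\le m(p)+\tfrac14\|q-p\|_1\quad\text{for all }q\in S .$$
By the median property, the convex set $M=\{x\in Y:\phi_p(x)=m(p)\}$ is nonempty and weakly compact.

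Fix $q\in S$. For $0<t<1$ put $p_t=(1-t)p+tq$, and choose $x_t\in Y$ with $\phi_{p_t}(x_t)\le m(p_t)+t^2$. Then
$$(1-t)m(p)+t\phi_q(x_t)\le\phi_{p_t}(x_t)\le m(p)+\tfrac t2+t^2,$$
so $\phi_q(x_t)\le\frac32+t$. By (1.1), the sequence $\{x_{1/j}\}_{j\ge2}$ is minimizing for $p$. It therefore has a weak cluster point $x\in M$, and $\phi_q(x)\le\frac32$.

The function $\phi_q(x)$ is affine in $q$, and is convex and weakly lower semicontinuous in $x$. Since $M$ is convex and weakly compact, the minimax theorem [6] gives
$$\min_{x\in M}\sup_{q\in S}\phi_q(x)=\sup_{q\in S}\min_{x\in M}\phi_q(x)\le\tfrac32 .$$
This proves (5.1).

If $\sigma\ne\sigma'$, then (5.1) gives $\|x_\sigma-x_{\sigma'}\|\ge4\cdot\frac9{10}-3=\frac35$. There are uncountably many sign sequences, which contradicts the separability of $Y$. Q.E.D.

For Banach lattices, the only other obstruction comes from measures on two points. Recall that a Banach lattice contains no copy of $c_0$ if and only if its bounded increasing sequences converge, and also if and only if it is a projection band in its bidual [14, Theorem 1.c.4].

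**THEOREM 5.2.** *A Banach lattice $X$ has the median property if and only if it contains no copy of $c_0$ and, for all $x,x_n\in X$,*
$$\|x+x_n\|+\|x-x_n\|\to2\|x\|\ \Longrightarrow\ \{x_n\}\text{ is relatively weakly compact}.\tag{5.2}$$

*Proof.* Condition (5.2) says that each $\lambda_x=\frac12(\delta_x+\delta_{-x})$ is weakly well posed. So necessity follows from Theorem 5.1.

For sufficiency, let $Q$ be the band projection of $X^{**}$ onto $X$. Given $z\in X^{**}$, put $x=Qz$ and $s=z-x$. By disjointness, $\|x-s\|=\|x+s\|\ge\|x\|$. If $\|z\|=\|x\|$, then $s$ is a median of $\lambda_x$. By Lemma 2.1, $s\in X$, and so $s=0$. Hence Proposition 5.1 applies. Q.E.D.

*Remark.* In a lattice without $c_0$, (5.2) holds as soon as $x,u_n\ge0$ and $\|x+u_n\|\to\|x\|$ imply $\|u_n\|\to0$. Indeed, the identity
$$|x|+(|x_n|-|x|)^+=\tfrac12(|x+x_n|+|x-x_n|)$$
then shows that $x_n$ approaches the weakly compact interval $[-|x|,|x|]$. In particular the mixed norm spaces $L^p(L^1)$, $1\le p<\infty$, have the median property, since $\|x+u\|^p\ge\|x\|^p+\|u\|^p$ there for $x,u\ge0$.

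We next show that, in separable spaces, a small change of norm upgrades weak compactness to norm convergence, apart from laws carried by lines. The norm is of the classical Kadec type (cf. [1]). The uniqueness argument is that of Kemperman [13], and the passage from weak to norm convergence is as in [9, 17].

**THEOREM 5.3.** *Let $X$ be separable. Assume that $X$ has the median property or is the range of a norm-one projection $Q$ on $X^{**}$. For each $\varepsilon>0$ there is a norm $N$ with $\|\cdot\|\le N\le(1+\varepsilon)\|\cdot\|$ such that:*

(a) *$(X,N)$ has the median property;*

(b) *for this norm, all prediction sequences for $(f,\Sigma_\infty)$ converge in norm, provided that for a.e. $\omega$ the measure $\Lambda_{\Sigma_\infty}f(\omega)$ is not carried by an affine line.*

*Proof.* Let $\{v_k\}$ be dense in the unit sphere, put $L_k=\mathbb Rv_k$, and define on $X^{**}$
$$N(z)=\|z\|+\varepsilon\sum_{k\ge1}2^{-k}\operatorname{dist}(z,L_k).$$
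Fix $\lambda\in\mathcal P$ and put $\psi(z)=\int N(z-y)\,d\lambda(y)$. The function $N$ is weak\* lower semicontinuous, and as in Lemma 2.1 so is $\psi$.

(a) Let $z$ be a weak\* cluster point of a sequence minimizing $\psi$ on $X$. Then $\psi(z)\le\inf_X\psi$, and we must show that $z\in X$.

Suppose first that $Q$ exists and $z\notin X$. For $y\in X$, each term of $N(Qz-y)$ is at most the corresponding term of $N(z-y)$. The inequality is strict when $\operatorname{dist}(Qz-y,L_k)<\operatorname{dist}(z,X)$, which happens for some $k$. So $\psi(Qz)<\psi(z)$, a contradiction.

Suppose instead that $X$ has the median property. Let $t_k(y)$ be the least $t$ that minimizes $\|z-y-tv_k\|$. This is a lower semicontinuous function of $y$, and $|t_k(y)|\le2\|z-y\|$. Let $\lambda_k$ be the image of $\lambda$ under $y\mapsto y+t_k(y)v_k$, and put
$$\lambda'=(1+\varepsilon)^{-1}\Big(\lambda+\varepsilon\sum_k2^{-k}\lambda_k\Big)\in\mathcal P .$$
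Then $(1+\varepsilon)\phi_{\lambda'}\ge\psi$, with equality at $z$. Hence $z$ is a median of $\lambda'$ for the original norm, and so $z\in X$.

(b) By Proposition 3.1(c), it suffices to show that $\lambda$ is well posed for $N$ if it is not carried by a line. By (a), each minimizing sequence has a subsequence $\{x_n\}$ converging weakly to a minimizer $x$ of $\psi$. Fatou's lemma gives $\liminf N(x_n-y)=N(x-y)$ for $\lambda$-a.e. $y$. Fix such a $y$, and pass to a subsequence along which this lower limit is a limit.

All terms of $N$ are weakly lower semicontinuous, so $\operatorname{dist}(x_n-y,L_k)\to\operatorname{dist}(x-y,L_k)$ for every $k$. The right side is arbitrarily small for suitable $k$. Hence the bounded sequence $\{x_n\}$ is totally bounded, and it converges in norm.

It remains to prove uniqueness. Let $x\ne x'$ be minimizers of $\psi$ in $X$. By convexity, for $\lambda$-a.e. $y$ the vectors $a=x-y$ and $b=x'-y$ satisfy $N(a+b)=N(a)+N(b)$. Therefore
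$$\operatorname{dist}(a+b,L)=\operatorname{dist}(a,L)+\operatorname{dist}(b,L)$$
for every $L=L_k$, and by continuity for every line $L$ through $0$. Taking $L\ni a+b$, we get $a,b\in L$. So $y$ lies on the line through $x$ and $x'$, and this line carries $\lambda$. Q.E.D.

Theorems 5.1 and 5.3, together with the band projection, give the following.

**COROLLARY.** *A separable Banach lattice admits an equivalent norm satisfying the conditions of Theorem 3.1 if and only if it contains no copy of $c_0$.*

We finish by showing that the median property does not require a norm-one projection from the bidual, and that it does not pass to subspaces. Let $0<w_k<1$ with $w_k\to1$. Put $w(x)=\sum w_kx_k$ for $x\in\ell^1$, and let $X=\ker w$.

**PROPOSITION 5.2.** *The space $X$ has the median property if and only if $\sum(1-w_k)<2$. It is never the range of a norm-one projection on $X^{**}$.*

*Proof.* Put $b_k=(1-w_k)/2$ and $v_k=e_k/w_k$, where $\{e_k\}$ is the unit vector basis. We have $(\ell^1)^{**}=\ell^1\oplus_1c_0^\perp$, and $X^{**}$ consists of the elements that vanish at $w$.

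Suppose that $\sum b_k<1$. Let $\lambda\in\mathcal P$ and $z=a+s\in X^{**}$, with $a\in\ell^1$ and $0\ne s\in c_0^\perp$. Put $\psi(x)=\int\|x-y\|\,d\lambda(y)$ on $\ell^1$, so that $\phi_\lambda(z)=\psi(a)+\|s\|$. Let $c=-w(a)=s(w)$. After reflecting $z$ and $\lambda$ if necessary, $0\le c\le\|s\|$. If $c=0$, then $a\in X$ and $z$ is not a median.

Let $c>0$. Every $y\in X$ has $w(y-a)>0$, so $y_k>a_k$ for some $k$. Hence $\sum_k\lambda\{y:y_k>a_k\}\ge1$, and there is $k$ with $\lambda\{y:y_k>a_k\}>b_k$. The right derivative of $t\mapsto\psi(a+te_k)$ at $0$ equals $1-2\lambda\{y:y_k>a_k\}<w_k$. Choose $t>0$ with $tw_k\le c$ and $\psi(a+te_k)<\psi(a)+tw_k$. The vector $x=a+te_k+(c-tw_k)v_j$ lies in $X$, and for large $j$,
$$\psi(x)\le\psi(a+te_k)+\frac{c-tw_k}{w_j}<\psi(a)+c\le\phi_\lambda(z).$$
So again $z$ is not a median.

Suppose that $\sum b_k\ge1$, and choose $0\le p_k\le b_k$ with $\sum p_k=1$. We work in the translate $H=\{w=1\}$ of $X$, with the measure $\sum p_k\delta_{v_k}$. For $x\in H$,
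$$\sum_kp_k\|x-v_k\|\ge\sum_k\frac{p_k}{w_k}+\sum_i\big((1-p_i)|x_i|-p_ix_i\big)\ge\sum_k\frac{p_k}{w_k}+1,$$
because $(1-p_i)|x_i|-p_ix_i\ge w_ix_i$. The lower bound is approached at $x=v_j$ as $j\to\infty$. So $\{v_j\}$ is a minimizing sequence with no weakly convergent subsequence.

Finally, suppose that $Q$ is a norm-one projection of $X^{**}$ onto $X$. Let $z$ be a weak\* cluster point of $\{v_j\}$, and put $x=v_1+Q(z-v_1)\in H$. Then $\|x-v_k\|\le\|z-v_k\|\le1+1/w_k$. Letting $k\to\infty$ gives $\|x\|+1\le2$. This is impossible, since $1=w(x)<\|x\|$. Q.E.D.

*Remark.* For $w_k=1-2^{-k}$, all the conclusions of Theorem 3.1 hold. Yet $X$ is not isometric to a dual space and $L^1_X$ is not L-embedded, because either property would give a norm-one projection of $X^{**}$ onto $X$. This space therefore lies outside the hypotheses of both [15] and [16].
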